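# The time cost tradeoff problem for all deadlines: Almost linear time in the size of the solution, for integer valued convex crashing costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximity-scaling algorithm of [Hochbaum (2023)] solves the convex time cost tradeoff problem for one deadline with $O(n^2\log U)$ minimum cuts, for $n$ activities whose duration ranges are at most $U$. We solve the problem for all the deadlines of an interval at once. A solution is then a table that gives the times of the two events of every activity as piecewise affine functions of the deadline. For convex costs with integer values at most $C$, we give a deterministic algorithm whose running time is within a factor $n^{o(1)}\log^{O(1)}(nUC)$ of the size of the smallest such table. For real valued costs the factor is $n^{1+o(1)}\log^2(nU)$. Under the Orthogonal Vectors conjecture, the first bound has no analogue in terms of the number of pieces of the cost curve or of the optimal durations.

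## 1 One deadline and all deadlines

In [Hochbaum (2023)], which corrects [Hochbaum (2016a)], the time cost tradeoff problem with convex costs and a given deadline is solved with $O(n^2\log U)$ minimum cut computations. Faster algorithms are known for a single deadline. The algorithm of [Kolmogorov and Shioura (2009)] needs $O(n\log(nU))$ cuts, and that of [Ahuja et al. (2003)] runs in time $O(n^2\log n\log(nU))$. With linear costs the problem is dual to minimum cost flow. For polynomially bounded integer data, minimum cost flow is solvable in almost linear time [Chen et al. (2022)], also deterministically [van den Brand et al. (2023)], and in near linear expected time [Wice (2026)].

The tradeoff itself consists of the optimal solutions for all deadlines. These are computed in [Fulkerson (1961)], [Kelley (1961)] and by the PD-algorithm of [Phillips and Dessouky (1977)]. If the optimal cost has $B$ affine pieces as a function of the deadline, these methods solve a flow or cut problem for each piece. So does the method of [Hochbaum (2016b)], which generates all cuts of equal value from one maximum flow. Even with the fastest flow algorithms this takes order $nB$ time, and we know of no better bound for general networks.

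The solution can be much smaller than $nB$. Take $k$ parallel paths, where path $i$ has two activities of normal duration $i$ and minimum duration 0. Expediting costs 1 per unit on the first activity and 2 on the second. For deadline $T$, the middle event of path $i$ occurs at time $\min\{i,\max\{0,T-i\}\}$. All the optimal schedules are therefore described by $O(n)$ affine pieces, whereas $nB$ is of order $n^2$.

We show that on every instance the work can be made almost proportional to the shortest description of this kind. Let $M$ be the lower bound on the size of such a description that is defined in Section 2, and let $L=\log(2nUC)$. For integer valued convex costs given by an evaluation oracle, the ALL-DEADLINES ALGORITHM finds optimal schedules for all the deadlines of an interval in deterministic time

$$M\cdot n^{o(1)}L^{O(1)}.$$

For one deadline $M=2n$, and always $M\le 4nB$. Whenever each event needs only a bounded number of pieces, all deadlines are solved in almost the time required for one.

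The bound has two limitations that the theorem of [Hochbaum (2023)] does not have. It depends on $\log C$, and its subroutine is minimum cost flow rather than minimum cut. For real valued costs we prove a weaker bound, which for a single deadline does not improve on [Ahuja et al. (2003)].

We use several known ideas.

- The lattice structure and the monotonicity of optimal solutions are as in [Topkis (1978)] and [Murota (2003)].
- Splitting a parameter interval and contracting the nodes that do not change on it is the method of [Gallo et al. (1989)] for parametric cuts. It is also used in [Hochbaum (2001)] and [Axiotis et al. (2021)].
- Our routine for one deadline is a form of iterative refinement, as in [Adil et al. (2019)] and [Axiotis et al. (2021)].

In a monotone parametric cut problem each node changes sides once. Here an event may change sides many times, and how often it does so depends on the choice among optimal schedules. The main new step, in Section 2.3, makes this choice so that the result is almost as short as the best possible.

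## 2 Problem formulation

The project is an acyclic graph $G=(V,A)$ with $n=|A|$ activities, in which every event lies on a path from the start $s$ to the finish $f$. Activity $(i,j)$ has integer duration bounds $0\le\underline d_{ij}\le d_{ij}$. Its cost $c_{ij}$ is convex and nonincreasing on the integers between them, with $c_{ij}(d_{ij})=0$. Precedence arcs count as activities with both bounds 0. Let $U\ge1$ bound the ranges $d_{ij}-\underline d_{ij}$. For integer valued costs, let $C\ge1$ bound their values.

A cost evaluation takes unit time, and so does an addition or comparison of times. For real valued costs we count arithmetic operations. Logarithms are to base 2.

A *schedule* is an integer vector $\mathbf t$ of event times. For a given schedule the best durations are $x_{ij}=\min\{d_{ij},t_j-t_i\}$. Accordingly, let $g_{ij}(\tau)=c_{ij}(\min\{d_{ij},\tau\})$ for $\tau\ge\underline d_{ij}$, and $g_{ij}(\tau)=\infty$ otherwise. These functions are convex, and the problem for deadline $T$ is

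$$(\mathsf{TCT}(T))\qquad z(T)=\min\Big\{F(\mathbf t)=\sum_{(i,j)\in A}g_{ij}(t_j-t_i)\ :\ t_s=0,\ t_f=T\Big\}.$$

Requiring $t_f=T$ in place of $t_f\le T$ loses nothing, because no arc leaves $f$.

Let $\mathbf t^0$ be the earliest schedule for the normal durations. Every feasible schedule has $t_v\ge t_v^0-nU$. We are given an interval $I$ of $K$ feasible integer deadlines, none larger than $t^0_f$. Hence $K\le nU+1$.

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and $\mathbf p+k$ for $\mathbf p$ with $k$ added to every coordinate. Then

$$F(\mathbf p+k)=F(\mathbf p),\qquad F(\mathbf p\wedge\mathbf q)+F(\mathbf p\vee\mathbf q)\le F(\mathbf p)+F(\mathbf q).\tag{1}$$

Indeed, on each arc the two time differences on the left of the inequality have the same sum as the two on the right, and lie between them.

By (1), each deadline has a least optimal schedule $\mathbf t^E(T)$, which we call the *earliest* one. Since $F(\mathbf t^0)=0$ and $F\ge0$, (1) also gives, for $T\in I$,

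$$\mathbf t\text{ is optimal for }T\ \Longrightarrow\ \mathbf t\wedge\mathbf t^0\text{ is optimal for }T.\tag{2}$$

An integer function on an interval of deadlines *has $k$ pieces* if the interval can be partitioned into $k$ intervals on each of which the function is affine. A *table* specifies a function $t_v(T)$ for each event, piece by piece, so that $\mathbf t(T)$ is optimal for every $T\in I$. Its *size* counts the pieces of both events of every activity. Thus the pieces of $v$ are counted $\deg(v)$ times.

Let $\pi_v$ be the least number of pieces of a function $y$ on $I$ such that, for every $T$, some optimal schedule for $T$ has $t_v=y(T)$. Define

$$M=\sum_{v\in V}\deg(v)\,\pi_v\ \ge\ 2n.$$

Every table has size at least $M$. The minimum is taken separately for each event, so we do not assume that one table attains all the $\pi_v$. Let $M^E$ be the least size of a table of the earliest optimal schedules.

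To compare $M$ with $B$, suppose that $z$ is affine on $[a,b]$, and let $\mathbf p,\mathbf q$ be optimal for $a,b$. For $T\in[a,b]$ put $k=b-T$. The schedules $\mathbf p\vee(\mathbf q-k)$ and $(\mathbf p+k)\wedge\mathbf q$ start at 0 and finish at $T$ and $a+k$. By (1) their total cost is at most $z(a)+z(b)=z(T)+z(a+k)$, so both are optimal. Each coordinate of the first has at most two pieces as a function of $T$. Hence $\pi_v\le2B$ and $M\le4nB$.

### 2.1 The restricted problem

Call a function $\theta$ *regular* if $\theta(T+1)-\theta(T)\in\{0,1\}$ for all $T$. A *restricted problem* consists of

- an interval $I'\subseteq I$,
- a set $R\subseteq V\setminus\{s,f\}$ of *free* events, and
- a regular function $\theta_u$ on $I'$ for each *fixed* event $u\notin R$, where $\theta_s(T)=0$ and $\theta_f(T)=T$.

Its *weight* is $w(R)=\sum_{v\in R}\deg(v)$. For $T\in I'$, let $\mathcal O(T)$ be the set of optimal schedules $\mathbf t\le\mathbf t^0$ of $\mathsf{TCT}(T)$ with $t_u=\theta_u(T)$ for all fixed $u$. The restricted problem is *valid* if all these sets are nonempty. By (2), the problem on $I$ in which only $s$ and $f$ are fixed is valid.

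In a valid problem take $\mathbf p\in\mathcal O(T)$ and $\mathbf q\in\mathcal O(T')$, and let $k=\max\{0,T-T'\}$. Regularity gives $p_u\le q_u+k$ at every fixed event. Hence $\mathbf p\wedge(\mathbf q+k)$ agrees with $\mathbf p$ on the fixed events, and $(\mathbf p-k)\vee\mathbf q$ agrees with $\mathbf q$ on them. Both are at most $\mathbf t^0$. By (1) their total cost is at most $z(T)+z(T')$, so both are optimal. We have shown the following.

**Lemma 2.1** *In a valid restricted problem, let $\mathbf p\in\mathcal O(T)$, $\mathbf q\in\mathcal O(T')$ and $k=\max\{0,T-T'\}$. Then $\mathbf p\wedge(\mathbf q+k)\in\mathcal O(T)$ and $(\mathbf p-k)\vee\mathbf q\in\mathcal O(T')$.*

Taking $T=T'$ shows that the finite set $\mathcal O(T)$ has a least element $\underline{\mathbf t}(T)$ and a greatest element $\bar{\mathbf t}(T)$. Applied to these, the lemma gives $\underline{\mathbf t}(T)\le\underline{\mathbf t}(T')+k$ and $\bar{\mathbf t}(T)-k\le\bar{\mathbf t}(T')$ for all $T,T'$. So all the functions $\underline t_v$ and $\bar t_v$ are regular.

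### 2.2 Solving the restricted problem for one deadline

We compute $\underline{\mathbf t}(T)$ and $\bar{\mathbf t}(T)$ on the free events of a valid problem of weight $w$, using only the activities incident with $R$. The following results are needed.

- A minimum cost flow on $m$ arcs, with integer data of absolute value at most $W$, can be found deterministically in time $m^{1+o(1)}\log^2(2W)$ [van den Brand et al. (2023), Theorem 1.1].
- It can also be found by a Las Vegas algorithm in expected time $m\log^{O(1)}(m+W)$ [Wice (2026), Theorem 2.1].
- A sum of $O(m)$ real valued convex functions of single variables and of differences of variables, over $O(m)$ integer variables in $[0,W]$, can be minimized in time $O(m^2\log(2m)\log(2mW))$ [Ahuja et al. (2003)].

Introduce a root node $0$ with $t_0=0$. On the free events, $\mathcal O(T)$ is the set of integer minimizers of a function

$$H(\mathbf t)=\sum_{e=(i,j)}h_e(t_j-t_i)$$

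with at most $2w$ convex terms. There is one term for each activity with a free event. A fixed end of such an activity is replaced by the root, and its time is absorbed in $h_e$. There is also a term $(0,v)$ for each $v\in R$, equal to 0 on $[t_v^0-nU,t_v^0]$ and to $\infty$ elsewhere.

To find a feasible point, scan $R$ in topological order and set $t_v=\max_{(u,v)\in A}(t_u+\underline d_{uv})$. By induction this vector is at most every member of $\mathcal O(T)$. It therefore also satisfies the upper bounds and the constraints of the arcs that enter fixed events.

**Integer valued costs.** Multiply the activity terms by $n^2U+1$ and add $t_v$ to each term $(0,v)$. The sum $\sum_{v\in R}t_v$ varies by at most $n^2U$, so the unique minimizer is now $\underline{\mathbf t}(T)$. Adding $-t_v$ instead gives $\bar{\mathbf t}(T)$. We keep the name $H$ for the modified function, and denote its minimizer by $\mathbf t^*$.

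At a feasible integer point $\mathbf t$, let $r_e(\delta)=h_e(t_j-t_i+\delta)-h_e(t_j-t_i)$. Consider the points of $\{0,\pm1,\pm2,\pm4,\dots\}\cap[-2nU,2nU]$ at which $r_e$ is finite. Let $\hat r_e$ interpolate $r_e$ linearly between these points and be infinite outside their range. Then $\hat r_e$ is convex, and $\hat r_e\ge r_e$ on the integers. For integers $|\delta|\le2nU$ with $r_e(\delta)$ finite,

$$\hat r_e(\delta/2)\le r_e(\delta)/2.\tag{3}$$

To see this for $\delta>0$, choose $k$ with $2^k\le\delta<2^{k+1}$. Both functions are convex and vanish at 0, so

$$\frac{\hat r_e(\delta/2)}{\delta/2}\le\frac{r_e(2^k)}{2^k}\le\frac{r_e(\delta)}{\delta}.$$

The case $\delta<0$ is symmetric.

Minimizing $\sum_e\hat r_e(y_j-y_i)$ over real $\mathbf y$ with $y_0=0$ is a feasible and bounded linear program. Its dual is a minimum cost flow problem with $O(wL)$ arcs. Each interior breakpoint gives an arc whose cost is the breakpoint and whose capacity is the increase in slope. The two ends of each domain give uncapacitated arcs, and the initial slopes give the supplies. All slopes become integers when multiplied by one power of two that is at most $2nU$. Infinite capacities can be replaced by the sum of the absolute supplies and the finite capacities. All the data then have $O(L)$ bits.

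An integer optimal $\mathbf y$ is given by shortest path distances, from an added source, in the residual network of an optimal flow. These distances can be read off a second minimum cost flow that sends one unit from the source to every node. Its flow carrying arcs lie on shortest paths and reach all the nodes.

Comparing $\mathbf y$ with $(\mathbf t^*-\mathbf t)/2$ and using (3), we get

$$H(\mathbf t+\mathbf y)-H(\mathbf t)\le\sum_e\hat r_e(y_j-y_i)\le\tfrac12\big(H(\mathbf t^*)-H(\mathbf t)\big).$$

So replacing $\mathbf t$ by $\mathbf t+\mathbf y$ at least halves the gap to the optimum. The gap is an integer and is initially at most $(n^2U+1)(nC+1)$. It vanishes after $O(L)$ rounds.

**Real valued costs.** Shift each variable to $[0,nU]$ and minimize the unmodified $H$ with the algorithm of [Ahuja et al. (2003)]. Let $\tau_e$ be the differences at the optimum found. By total unimodularity, this point also minimizes the piecewise linear interpolation of $H$ over the reals. Linear programming duality then gives a circulation $\varphi$ with

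$$h_e(\tau_e)-h_e(\tau_e-1)\le\varphi_e\le h_e(\tau_e+1)-h_e(\tau_e),$$

and one maximum flow computation finds it in time $O(w^2\log(2w))$.

Since $\sum_e\varphi_e(t_j-t_i)=0$ for every $\mathbf t$, a vector is optimal exactly when each of its differences minimizes $h_e(\tau)-\varphi_e\tau$. The minimizers within distance $2nU$ of $\tau_e$ form an interval, which is found by bisection. Two runs of the Bellman–Ford algorithm give the least and greatest solutions of the resulting difference constraints.

The two cases together give the next lemma.

**Lemma 2.2** *In a valid restricted problem of weight $w$, the free coordinates of $\underline{\mathbf t}(T)$ and $\bar{\mathbf t}(T)$ can be computed in time $O(w^2\log(2w)\log(2nU))$. For integer valued costs they can be computed in deterministic time $w\,n^{o(1)}L^{O(1)}$, or in expected time $wL^{O(1)}$.*

We call this computation a *probe* of weight $w$.

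### 2.3 Fixing events on an interval of deadlines

Consider a valid restricted problem and an interval $[a,b]\subseteq I'$. A free event $v$ is *simple* on $[a,b]$ if

$$\underline t_v(b)\le\bar t_v(a)\qquad\text{or}\qquad\underline t_v(a)-a\le\bar t_v(b)-b.\tag{4}$$

Informally, the first condition lets $v$ stay at one time, and the second lets it move together with the deadline. Probes at $a$ and $b$ identify all the simple events. Every event is simple on $[a,a]$. By the regularity of $\underline t_v$ and $\bar t_v$, both conditions are preserved when $b$ is decreased.

A *witness* for $v$ is a function $y$ such that, for every $T$, some member of $\mathcal O(T)$ has $t_v=y(T)$. Suppose that a witness is affine on $[a,b]$, with $a<b$. Its slope is an integer. If the slope is at most 0, then

$$\underline t_v(b)\le y(b)\le y(a)\le\bar t_v(a).$$

If it is at least 1, then

$$\underline t_v(a)-a\le y(a)-a\le y(b)-b\le\bar t_v(b)-b.$$

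In both cases $v$ is simple.

Affine witnesses of different events may be incompatible. We therefore fix the simple events to functions with up to three pieces. For $T\in[a,b]$ define

$$\phi_T(\mathbf p)=\big(\mathbf p\vee\bar{\mathbf t}(a)\big)\wedge\underline{\mathbf t}(b),$$

$$\psi_T(\mathbf p)=\big(\mathbf p\vee(\bar{\mathbf t}(b)-b+T)\big)\wedge\big(\underline{\mathbf t}(a)-a+T\big).$$

Each of the four lattice operations maps $\mathcal O(T)$ into itself. This is Lemma 2.1 for the pairs of deadlines $(a,T)$, $(T,b)$, $(b,T)$ and $(T,a)$, in that order. Hence $\Lambda_T=\psi_T\circ\phi_T$ maps $\mathcal O(T)$ into itself.

If $v$ satisfies the first condition in (4), then $\phi_T(\mathbf p)_v=\underline t_v(b)$ for every $\mathbf p$. If it satisfies the second, then $\psi_T(\mathbf p)_v=\underline t_v(a)-a+T$ for every $\mathbf p$. In either case $\Lambda_T(\mathbf p)_v$ does not depend on $\mathbf p$, and it equals

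$$\theta_v(T)=\min\big\{\max\{\underline t_v(b),\ \bar t_v(b)-b+T\},\ \underline t_v(a)-a+T\big\}.\tag{5}$$

This function is regular and has at most three pieces.

Fix all the simple events according to (5). The solution sets of the new restricted problem on $[a,b]$ contain $\Lambda_T(\mathcal O(T))$, so it is valid.

Since $\Lambda_T$ acts on each coordinate separately, it also turns a witness of a remaining free event into a witness for the new problem. Each of $\phi$ and $\psi$ takes a maximum and a minimum with two parallel lines, and so splits an affine piece into at most three. This establishes the following.

**Lemma 2.3** *In a valid restricted problem, an event that has a witness affine on $[a,b]$ is simple on $[a,b]$. Fixing all the simple events by (5) gives a valid restricted problem on $[a,b]$. If a remaining free event had a witness with $k$ pieces on $[a,b]$, then it has a witness with at most $9k$ pieces in the new problem.*

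### 2.4 The all-deadlines algorithm

Each round of fixing may multiply the number of pieces by a constant. We keep the number of rounds small by requiring each one to divide the weight by a large parameter $D$. All the probes in Step 1 refer to the restricted problem passed to the current call.

PROCEDURE SPLIT $(I',R)$.

**Step 0** If $R=\emptyset$, return. Set $a:=\min I'$.

**Step 1** By bisection find the largest $b\in I'$, $b\ge a$, for which the set $R'$ of events of $R$ that are not simple on $[a,b]$ has $w(R')\le w(R)/D$.

**Step 2** For each $v\in R\setminus R'$, define $\theta_v$ on $[a,b]$ by (5) and append its pieces to the table.

**Step 3** Call SPLIT $([a,b],R')$.

**Step 4** If $b=\max I'$, return. Otherwise set $a:=b+1$ and go to Step 1.

ALL-DEADLINES ALGORITHM $(G,\mathbf d,\underline{\mathbf d},\mathbf c,I)$.

**Step 0** Compute a topological order and $\mathbf t^0$. Set $D:=2^{\lceil\sqrt{\log 2n}\,\rceil}$. Enter $\theta_s(T)=0$ and $\theta_f(T)=T$ in the table.

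**Step 1** Call SPLIT $(I,V\setminus\{s,f\})$ and output the table.

By Lemma 2.3, every call receives a valid problem. Each deadline reaches exactly one call with no free events. There, validity says that the times entered in the table form an optimal schedule. So the output is correct.

Each fixed event stores its current formula (5), which is evaluated in constant time. Apart from the probes and the recursive call, an interval $[a,b]$ therefore costs $O(w(R))$ time and adds $O(w(R))$ to the size of the table. It remains to bound the total weight of the probes.

For the analysis, attach to each free event of each call a witness with a partition into affine pieces. In the first call, take a function $y$ that attains $\pi_v$ and use $\min\{y,t_v^0\}$. By (2) this is a witness, and it has at most $2\pi_v$ pieces. In later calls use the witnesses provided by Lemma 2.3.

A *break* of a witness is a pair $(T,T+1)$ whose members lie in different pieces. Let $\rho$ be the number of breaks in a call, where those of $v$ are counted $\deg(v)$ times.

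Consider a call of weight $w>0$, and an interval $[a,b]$ that it produces, other than the last. The events that are not simple on $[a,b+1]$ have weight greater than $w/D$. By Lemma 2.3, each of them has a break among $(a,a+1),\dots,(b,b+1)$. These lists of pairs are disjoint for different intervals, so the call produces at most $1+D\rho/w$ intervals. Each interval takes $O(\log 2K)$ probes. The probes of the call thus have total weight

$$O\big((w+D\rho)\log 2K\big).\tag{6}$$

Let $w_\ell$ and $\rho_\ell$ be the sums of $w$ and $\rho$ over the calls at depth $\ell$. Initially $w_0\le M$ and $\rho_0\le2M$. An event that stays free on $[a,b]$ has some number $k\ge1$ of breaks inside $[a,b]$. In the recursive call it has at most $9(k+1)-1\le17k$ breaks. Therefore

$$w_{\ell+1}\le\rho_\ell,\qquad\rho_{\ell+1}\le17\rho_\ell.$$

A call at depth $\ell$ has weight at most $2n/D^\ell$, so calls of positive weight occur only at depths $\ell\le\sqrt{\log2n}$. Summing (6) over them gives $O\big(D\cdot17^{\sqrt{\log2n}}M\log2K\big)$.

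**Lemma 2.4** *For arbitrary convex costs, the All-deadlines algorithm outputs a table of optimal schedules. The size of this table and the total weight of the probes are at most $2^{O(\sqrt{\log 2n})}M\log2K$.*

If the earliest schedules are wanted, the growth of the witnesses can be avoided. Take $D=2$, and replace $\bar t$ by $\underline t$ in (4) and (5). In the first call $\underline{\mathbf t}=\mathbf t^E$, by (2). Suppose this holds in some call. By regularity, $v$ is then simple exactly when $t_v^E$ is affine on $[a,b]$, and in that case (5) equals $t^E_v$. So $\mathbf t^E(T)$ remains in $\mathcal O(T)$ in the recursive call, and remains its least element.

The functions $t_v^E$ can thus serve as witnesses throughout, which gives $w_\ell,\rho_\ell\le M^E$ at each of the $O(\log 2n)$ depths. By (6), the probes of this variant have total weight $O(M^E\log2n\log2K)$.

We now apply Lemma 2.2 to each probe, using $w\le2n$ and $K\le nU+1$, and arrive at the main result.

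**Theorem 2.1** *Let a project network have $n$ activities with convex crashing costs and duration ranges at most $U$. Let $I$ be an interval of feasible integer deadlines, none exceeding the normal project duration. Every table of optimal schedules for $I$ has size at least $M$, and the following hold.*

*(a) If the costs have integer values at most $C$, a table is computed deterministically in time $M\,n^{o(1)}\log^{O(1)}(2nUC)$.*

*(b) Under the same assumption, a table of the earliest optimal schedules is computed by a Las Vegas algorithm in expected time $M^E\log^{O(1)}(2nUC)$.*

*(c) For real valued costs, a table is computed deterministically in time $M\,n^{1+o(1)}\log^2(2nU)$.*

For linear costs the whole cost curve $z$ on $I$ follows within the same bounds. The duration $\min\{d_{ij},t_j-t_i\}$ has at most twice as many pieces as $t_i$ and $t_j$ together, and the costs of all the pieces are added in one sorted sweep.

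## 3 Why the event times are counted

The optimal durations can have far fewer pieces than the event times, and so can the cost curve. We show that neither can replace $M$ in Theorem 2.1(a), subject to a standard conjecture.

The Orthogonal Vectors conjecture states that for every $\epsilon>0$ there is a $c$ for which the following problem has no bounded error algorithm with running time $O(N^{2-\epsilon})$. Given two sets of $N$ vectors in $\{0,1\}^r$, with $r=c\log N$, decide whether some vector of the first set is orthogonal to some vector of the second. The conjecture follows from the Strong Exponential Time Hypothesis [Williams (2005)]. Our construction tests one vector at each step, in the manner of the lower bounds for partially dynamic flows in [Dahlgaard (2016)].

Denote the vectors by $\alpha_{N+1},\dots,\alpha_{2N}$ and $\beta_1,\dots,\beta_N$, and let $Q=N+1$. Besides $s$ and $f$, the network has an event $h$ and the following parts.

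- A chain of $2N$ activities leads from $s$ to $h$, and another from $h$ to $f$. All their durations range over $[0,1]$. Crashing the $i$-th activity costs $(2i-1)Q$ in the first chain and $2iQ$ in the second.
- For each $\alpha_j$ there is an event $u_j$. Activity $(s,u_j)$ has range $[0,j]$ and costs $Q$ per unit of expediting. Activity $(u_j,f)$ has fixed duration $j$.
- For each $\beta_k$ there is an event $v_k$ and a precedence arc $(s,v_k)$. Activity $(v_k,h)$ has range $[0,1]$ and costs 1 to crash.
- For each coordinate $l$ there is an event $m_l$, with precedence arcs $(s,m_l)$ and $(m_l,h)$. There is also a precedence arc $(u_j,m_l)$ when $\alpha_j(l)=1$, and a precedence arc $(m_l,v_k)$ when $\beta_k(l)=1$.

This network has $n=O(Nr)$ activities and normal duration at most $4N+1$. Let $I=[2N+2,4N]$.

For $T\in I$, at least $4N-T$ chain activities must be crashed, and $(s,u_j)$ can last at most $\min\{j,T-j\}$. There is a feasible schedule that crashes exactly the $4N-T$ cheapest chain activities and attains all these bounds. It has

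$$t_{u_j}=\min\{j,T-j\},\qquad t_{m_l}=t_{v_k}=t_h=\lfloor T/2\rfloor.\tag{7}$$

The costs on the chains and on the arcs $(s,u_j)$ are multiples of $Q$, while the other costs total at most $N<Q$. Every optimal schedule therefore has the same durations as (7) on the chains and on the arcs $(s,u_j)$. The chains then have no slack. So for $j=\lfloor T/2\rfloor$ we have $t_h=j$ and $t_{u_j}\ge j$. This forces $(v_k,h)$ to be crashed whenever $\beta_k$ is not orthogonal to $\alpha_j$.

If there is no orthogonal pair, then (7) is optimal and $z(T)\equiv N\pmod Q$ for all $T\in I$. In this case every duration has at most two pieces on $I$.

Suppose instead that $\alpha_j$ is orthogonal to $\beta_k$, and take $T=2j$. In (7), every $u_{j'}$ with $j'\ne j$ occurs by time $j-1$. We can therefore move $v_k$, and all the $m_l$ with $\alpha_j(l)=0$, to time $j-1$. Then $(v_k,h)$ is not crashed, and so $z(2j)\not\equiv N\pmod Q$.

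Now let an algorithm compute $z$ on $I$ correctly, and run in time $O(n^{2-\epsilon})$ on instances of the first kind. Run it with that time limit. If it exceeds the limit, there is an orthogonal pair. Otherwise the values of $z$ decide the question. As $n=O(N\log N)$, this contradicts the conjecture.

**Theorem 3.1** *Assume the Orthogonal Vectors conjecture, and let $\epsilon>0$. Consider algorithms that compute the optimal cost for all the deadlines of an interval, and are correct for all linear crashing costs. No such algorithm runs in time $O(n^{2-\epsilon})$ on all the instances that have normal project duration $O(n)$, integer costs $O(n^2)$, and optimal durations with at most two pieces each.*
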